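# Limits of finite convergence for sampled multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when conditional sampling of a multistage stochastic program returns an exactly optimal first-stage decision. For every $T\ge4$ we construct a $T$-stage linear problem with four variables per stage, small integer data and first-stage objective $f(x)=x$ on $[0,1]$. Independent conditional sampling with $N$ branches per node misses its solution with probability at least $1-e^{-N/6}$ whenever $100\le N\le2^{2^{T+1}-17}$. A doubly exponential worst-case lower bound holds for every sampling method. This order of growth is sufficient for a class of problems with bounded integer constraint data and a unique sharp solution. We also show that sampled solutions need not form a face of the true solution set, contrary to a published assertion. For sharp linear problems with bounded data, bounded decisions and fixed, relatively complete recourse, they nevertheless lie in that set with probability tending to one exponentially fast, for arbitrary distributions and any number of stages. The proof uses a geometric condition on the stage costs, which cannot be weakened when the nodes share their samples.

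**Key words:** Multistage stochastic programming, Conditional sampling, Finite convergence, Sharp minima, Sample size lower bounds

## 1 Introduction

Sampling usually solves a stochastic program only approximately, but in some important cases it solves it exactly. Consider the problem

$$\operatorname*{Min}_{x\in X}\big\{f(x):=\mathbb E[F(x,\xi)]\big\},\tag{1.1}$$

where $X$ is a polytope and $F(\cdot,\xi)$ is convex and $L$-Lipschitz. Let $v^*$ and $S$ be its optimal value and solution set, and let $\hat S$ be the solution set of its sample average approximation (SAA). We call the problem *sharp*, with modulus $\gamma>0$, if $S$ is a polytope and

$$f(x)\ge v^*+\gamma\operatorname{dist}(x,S),\qquad x\in X.\tag{1.2}$$

Every piecewise linear problem is sharp.

Shapiro and Homem-de-Mello [16] proved two results on *finite convergence*. If the problem is sharp and $S$ is a point, then $\hat S=S$ with probability tending to one exponentially fast. If $\xi$ has finite support and $F(\cdot,\xi)$ is piecewise linear, the same rate holds for the event

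$(\mathcal E)$ $\hat S$ is a nonempty face of $S$.

The required sample size is governed by the conditioning of the problem [17]. For example, if $X=[0,1]$ and $S$ is a point, Hoeffding's inequality for the two one-sided derivatives gives, for sample size $N$,

$$\mathbb P(\hat S\ne S)\le2\exp\big(-N\gamma^2/(2L^2)\big).\tag{1.3}$$

In a multistage problem $F$ must itself be estimated, and its SAA estimate is biased. Shapiro [14, Proposition 3.4] asserted that, for three-stage linear problems with finitely many scenarios, $(\mathcal E)$ still occurs with probability one for large samples. He left open whether its probability converges exponentially fast.

Later work has addressed approximate solutions [15], [11], multilevel estimators for related nested problems [13], limit distributions [9] and feasibility [8]. The scenario counts in [15], [11] are singly exponential in the number of stages. We know of no earlier lower bound for exact solutions, nor of a multistage finite convergence theorem for general distributions. Accurate function values do not settle these questions, because a kink of $f$ has to be reproduced at exactly the right place.

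This paper determines how far the two-stage results extend. In section 2 we show that the assertion about $(\mathcal E)$ is false, so that the event to study is $\hat S\subset S$. In section 3 we prove that, in contrast with (1.3), a problem with $\gamma=L=1$ can require a sample size doubly exponential in the number of stages. We also give an upper bound of the same type. In section 4 we prove an exponential rate for $\hat S\subset S$ in sharp problems, without assuming finitely many scenarios, and identify the convex stage costs for which that result holds.

## 2 Conditional sampling and faces of the solution set

Let $\xi_t=(c_t,A_t,B_t,b_t)$, $t=2,\dots,T$, be the data process, and write $\xi_{[t]}=(\xi_2,\dots,\xi_t)$. The linear multistage problem is to minimize $f(x):=c_1\cdot x+\mathcal Q_2(x)$ over a nonempty polytope $X$. Here $\mathcal Q_{T+1}:=0$ and

$$\begin{aligned}Q_t(x,\xi_{[t]})&:=\inf\big\{c_t\cdot y+\mathcal Q_{t+1}(y,\xi_{[t]}):A_ty+B_tx\le b_t\big\},\\ \mathcal Q_t(x,\xi_{[t-1]})&:=\mathbb E\big[Q_t(x,\xi_{[t]})\mid\xi_{[t-1]}\big].\end{aligned}\tag{2.1}$$

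In conditional sampling, each node of stage $t$ receives $N_t$ children, drawn i.i.d. from the conditional distribution of $\xi_{t+1}$. We consider two schemes. In *independent sampling*, different nodes draw their children independently. In *common sampling*, which applies to stagewise independent data, one sample is drawn for each stage, independently across stages, and is used at all nodes of that stage. Replacing conditional expectations by averages over children defines $\hat Q_t$, $\hat{\mathcal Q}_t$, $\hat f$, the optimal value $\hat v$ and the solution set $\hat S$.

We use the following assumptions for linear problems.

**(B1)** The data are bounded, and each $A_t$ takes finitely many values.

**(B2)** There are cubes $D_t$ such that, for every realization of the data and all feasible earlier decisions, the feasible set of stage $t$ is a nonempty subset of $D_t$.

These assumptions allow us to move the constraints into the costs. By Hoffman's lemma [7], there is a constant $\chi$ such that the distance from $y$ to any nonempty stage $t$ feasible set is at most $\chi\|(A_ty+B_tx-b_t)_+\|_\infty$. Put $L_{T+1}:=0$ and $\mu_t:=\chi(\sup\|c_t\|+L_{t+1})$, and let $L_t$ be $\mu_t$ times the supremum of the row norms of $B_t$. Set

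$$h_t(x,y,\xi_t):=c_t\cdot y+\mu_t\|(A_ty+B_tx-b_t)_+\|_\infty,\tag{2.2}$$

and replace the first line of (2.1) by

$$Q_t(x,\xi_{[t]})=\min_{y\in D_t}\big\{h_t(x,y,\xi_t)+\mathcal Q_{t+1}(y,\xi_{[t]})\big\}.\tag{2.3}$$

The new stage $t$ functions, true or sampled, are $L_t$-Lipschitz. Projecting $y$ onto the feasible set therefore does not increase the objective in (2.3). By backward induction the new and old functions agree at feasible decisions. In particular, $f$ and $\hat f$ are unchanged on $X$.

**Proposition 2.1.** *There is a three-stage linear problem with two scenarios, satisfying the assumptions of* [14, Proposition 3.4], *for which under either scheme $\mathbb P(\mathcal E)\le N_2^{-1/2}$ for all $N_1,N_2$, and $\mathbb P(\mathcal E)=0$ when $N_2$ is odd.*

*Proof.* We use the equality form of [14], with all variables nonnegative. The first stage chooses $p,q$ with $p+q=1$; write $x=p-q$. The second stage is deterministic and has constraints

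$$y^++y^-+s_1=2-x,\qquad y^++y^-+s_2=2+x.$$

The third stage has the constraint $z^+-z^-=y^+-y^-$. The only cost is $\xi(z^+-z^-)$, where $\xi=\pm1$ with equal probabilities is revealed at stage three.

The third-stage value $\xi(y^+-y^-)$ is finite everywhere. For $|x|<2$, the second-stage feasible sets are nonempty and uniformly bounded, and $f=0$. Thus assumptions (A1)–(A5) and (A7) of [14] hold, and $S$ is the whole first-stage segment.

If $\bar\xi_i$ is the mean of the signs sampled below the $i$th second-stage node, then

$$\hat f=-(2-|x|)\,\frac1{N_1}\sum_{i=1}^{N_1}|\bar\xi_i|.$$

Unless all $\bar\xi_i$ vanish, $\hat S$ is the midpoint of $S$, which is not a face. Finally, $\mathbb P(\bar\xi_1=0)$ is at most $N_2^{-1/2}$, and is zero for odd $N_2$. $\square$

In the two-stage theorem, each $F(\cdot,\xi)$ is affine on $S$, since a positive combination of these convex functions is constant there. The example shows that their sampled estimates need not be affine on $S$.

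## 3 Sample size required for an exact solution

Let $T\ge4$. In the following problem the second-stage data are constant, and the later data are determined by independent fair signs, which we denote by $\xi_3,\dots,\xi_T$.

The first stage chooses $x\in[0,1]$. Each stage $t\ge2$ chooses $u_t,v_t,w_t\in[0,1]$. Stages two and three have additional variables $y$ and $y'$, respectively. The constraints are

$$v_2\le x,\qquad -u_2\le y\le u_2,\qquad y'=y,\qquad w_T\ge u_T-v_T,\tag{3.1}$$

and, for $t=3,\dots,T$,

$$\begin{cases}u_t\ge u_{t-1},\quad v_t\le4w_{t-1},&\text{if }\xi_t=+1,\\ u_t\ge w_{t-1},\quad v_t\le4v_{t-1},&\text{if }\xi_t=-1.\end{cases}\tag{3.2}$$

The total cost is $x+\xi_3y'+2w_T$. The matrices $A_t$ are deterministic, and (B1)–(B2) hold. Put $\delta:=2^{4-2^T}$.

In (3.2) a node chooses an intermediate value, and its two kinds of children check the two halves of a chain. This is the recursive halving of Savitch [12]. Similar chains produce large numbers in integer programs of small treedepth [4]. Here the chain creates a kink very close to the solution, which cancels in the true problem and is exposed by sampling noise.

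**Proposition 3.1.** *The problem above has $f(x)=x$, and hence $S=\{0\}$.*

(i) *Under independent sampling, suppose that $N_2,\dots,N_{T-1}\ge100$ and $N_2\le2^{2^{T+1}-17}$. Then*

$$\mathbb P\big(\hat S=\{\delta\}\big)\ge1-e^{-N_1/6}.$$

(ii) *If the mean of $\xi_3$ is changed to $2\delta$, the objective becomes $|x-\delta|-\delta$. Suppose that a procedure, which sees the distribution only through samples, returns the optimal $x$ with probability at least $3/4$ for both problems. If it draws at most $m$ copies of $\xi_3$, then $m\ge2^{2^{T+1}-11}$.*

*Proof.* Define $\delta_T:=1$ and $\delta_t:=(\delta_{t+1}/4)^2$. Then $\delta_t=16^{1-2^{T-t}}$ and $\delta_2=\delta$. Consider any scenario tree for these data, true or sampled. We claim that at each node of stage $t\ge2$, the least expected value of $2w_T$, given $(u_t,v_t)=(u,v)$, equals

$$\kappa(\delta_tu-v)_+\tag{3.3}$$

for a number $\kappa\ge0$ that depends on the node.

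At a leaf this holds with $\kappa=2$. Suppose that it holds at the children of a node, which have conditional probabilities $p_j$ and coefficients $\kappa_j$. Put $\lambda:=\delta_{t+1}/4$ and

$$\kappa^\pm:=4\sum_{j\text{ with sign }\pm1}p_j\kappa_j.$$

Each child takes $u_{t+1}$ as small and $v_{t+1}$ as large as possible. The bound $v_{t+1}\le1$ does not affect its cost, because $\delta_{t+1}\le1$. The value at the node is therefore

$$\min_{0\le w\le1}\big\{\kappa^+(\lambda u-w)_++\kappa^-(\lambda w-v)_+\big\}=\min\{\kappa^+/\lambda,\kappa^-\}\,(\lambda^2u-v)_+.\tag{3.4}$$

Here "$\ge$" follows from $\lambda(\lambda u-w)_++(\lambda w-v)_+\ge(\lambda^2u-v)_+$. Equality is attained at $w=\lambda u$ or at $w=\min\{\lambda u,v/\lambda\}$. This proves (3.3), with $\kappa\ge\min\{\kappa^+,\kappa^-\}$.

Now consider a second-stage node, and let $c$ be the mean of $\xi_3$ over its children. Its optimal value is

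$$\min_{0\le u\le1}\big\{\kappa(\delta u-x)_+-|c|u\big\}=-|c|+\min\{\kappa,|c|/\delta\}\,(\delta-x)_+,\tag{3.5}$$

since the minimum is attained at $u=1$ or at $u=\min\{1,x/\delta\}$. In the true problem $c=0$, and so $f(x)=x$.

To prove (i), call a node *good* if $\kappa\ge2$. Leaves are good. A node is good if, for each sign, at least a quarter of its children are good and carry that sign. Whether a child is good is independent of its sign. Thus, if each child is good with probability at least $0.9$, Hoeffding's inequality shows that the node is good with probability at least

$$1-2e^{-2(0.2)^2N_t}\ge1-2e^{-8}>0.99.$$

By induction this bound holds at the second stage.

The sum of $N_2$ fair signs has at most $2\delta N_2+1$ possible values in $(-2\delta N_2,2\delta N_2)$, each of probability at most $N_2^{-1/2}$. Since $100\le N_2\le\delta^{-2}/512$,

$$\mathbb P(|c|<2\delta)\le2\delta N_2^{1/2}+N_2^{-1/2}<0.19.$$

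Each second-stage node therefore satisfies $\min\{\kappa,|c|/\delta\}\ge2$ with probability at least $0.8$, independently of the others. More than half of them do so with probability at least $1-e^{-0.18N_1}$. In that case (3.5) shows that $\hat f$ has negative slope on $[0,\delta]$ and slope one on $[\delta,1]$. This proves (i).

For (ii), both signs have probability at least $1/4$ at every node of the changed problem, so all nodes of its true tree are good. Formula (3.5) with $c=2\delta$ gives $f(x)=|x-\delta|-\delta$. The two problems have different solutions and differ only in the law of $\xi_3$. Hence the total variation distance between the two laws of $m$ copies of $\xi_3$ must be at least $1/2$. The relative entropy of the biased sign with respect to the fair one is at most $4\delta^2$. Pinsker's inequality gives $1/2\le(2m\delta^2)^{1/2}$, that is, $m\ge\delta^{-2}/8$. $\square$

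For $T=6$ the problem has sixteen equally likely scenarios, and part (i) applies to every branching number from $100$ to $10^{33}$. If the second-stage value were known exactly, one sample would suffice. The error $\delta$ is very small, so there is no conflict with the bounds for approximate solutions in [15].

We next show that doubly exponential growth is the correct order. The proof uses the fact that the possible kinks are determined by the constraints alone, as in the chamber complexes of Forcier, Gaubert and Leclère [5].

**Proposition 3.2.** *Let $n,H$ be positive integers. Suppose that:* (i) *there are at most $n$ variables per stage, and* (B2) *holds with all decisions bounded by $H$ in absolute value,* (ii) *all constraint data, including those of $X$, are integers,* (iii) *all constraint and cost data are bounded by $H$ in absolute value,* (iv) *the problem is sharp with modulus $\gamma$ and $S=\{x^*\}$. Then there is $C=C(n,H)$ such that, under either scheme and for every $q\in(0,1)$,*

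$$\mathbb P(\hat S=S)\ge1-q\quad\text{whenever}\quad\min_tN_t\ge(\gamma q)^{-2}\,2^{C^T}.$$

*Proof.* Add the redundant constraints $\|y\|_\infty\le H$ to (2.1). Say that a polyhedron has *height* $h$ if it is defined by inequalities with integer data of absolute value at most $h$. Say that a convex function has height $h$ if its domain is a finite union of such polyhedra, on each of which it is affine. Finite positive combinations preserve height, as one sees by intersecting the pieces.

Let $g(x,y)$ have height $h$, with $y$ bounded on its domain, and put $Q(x):=\min_yg(x,y)$. Any minimizing pair $(x,y)$ lies in the relative interior of a face $G$ of one of the pieces. On $G$ the function $g-Q$ is concave and nonnegative, and it vanishes at a relative interior point. It therefore vanishes on $G$, and $Q$ is affine on the projection of $G$. Such projections cover the domain of $Q$.

Faces have height $h$, and Fourier–Motzkin elimination of one variable replaces $h$ by $2h^2$. Consequently, for every sample, the restriction of $\hat f$ to $X$ has height $h_1:=(2H)^{2^{nT}}$.

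Every extreme point of $\hat S$ is a vertex of one of the pieces of $\hat f$. By Cramer's rule it belongs to the finite set $V$ of points of $X$ whose coordinates are fractions with denominators at most $\Delta:=n!\,h_1^n$. Distinct points of $V$ are at distance at least $\Delta^{-2}$.

Now use the form (2.3). On the cubes of side $2H$ centered at the origin, the cost-to-go functions have absolute values and Lipschitz constants at most $C_1^T$. Here and below, the constants depend only on $n,H$. For $N$ i.i.d. random functions on a fixed cube that are bounded by $L$ and $L$-Lipschitz, the expected uniform deviation of their average from their mean is $O(LN^{-1/2})$ [19, Theorems 2.7.11 and 2.14.2]. Minimization and averaging do not increase uniform errors. Summing over the stages gives

$$\mathbb E\sup_X|\hat f-f|\le C_2^T\big(\min_tN_t\big)^{-1/2}.\tag{3.6}$$

By sharpness, $\gamma\|x-x^*\|\le2\sup_X|\hat f-f|$ for all $x\in\hat S$. Letting the sample sizes grow shows that $x^*\in V$. Thus $\hat S=\{x^*\}$ whenever $\sup_X|\hat f-f|<\gamma/(2\Delta^2)$. Markov's inequality and (3.6) complete the proof. $\square$

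Fix $n,H\ge4$, $\gamma=1$ and $q=1/4$. Let $N^*(T)$ be the least threshold on the branching numbers beyond which independent sampling has this guarantee for all problems in the class. Propositions 3.1 and 3.2 give

$$\log\log N^*(T)=\Theta(T).$$

## 4 Exponential rate of finite convergence

For general distributions there is no finite set of candidate solutions. Nor can we appeal to uniform convergence of subdifferentials, which can fail even for convex integrands [18]. We work instead with sets of affine minorants of the cost-to-go functions.

In this section a *body* is a nonempty compact convex set, possibly without interior, and $\mathbb H$ is the Hausdorff distance. For a body $K$ put

$$\varphi_K(z):=\max\{w\cdot z+\alpha:(w,\alpha)\in K\}.$$

Given a matrix $M$, we call $K$ *$(M,\varepsilon,r)$-open* if, for all $a,b\in K$ with $\|M(a-b)\|\le r$, there is $b'\in K$ with $Mb'=Ma$ and $\|b'-b\|\le\varepsilon$. This is a Borel property of $K$, since the triples $(K,a,b)$ violating it form a $\sigma$-compact set.

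We call $K$ a *P-set* if for all $M$ and $\varepsilon>0$ it is $(M,\varepsilon,r)$-open for some $r>0$. This is a form of the P-property of Balashov [2]. Polytopes are P-sets by Hoffman's lemma.

We consider the recursion (2.3), with arbitrary nonempty polytopes $D_t$ and arbitrary random vectors $\xi_t$, under the following assumptions.

**(B3)** $h_t(x,y,\xi_t)=\varphi_{P_t(\xi_t)}(x,y)$, where the bodies $P_t(\xi_t)$ are uniformly bounded and Borel measurable in $\xi_t$.

**(B4)** Every $P_t(\xi_t)$ is a P-set.

By (2.2), linear problems satisfying (B1)–(B2) have this form, with polytopes $P_t(\xi_t)$.

Put $\nu:=N_1$ for independent sampling and $\nu:=\min_tN_t$ for common sampling. A statement holds *exponentially surely* (e.s.) if there is $k$ such that it fails with probability at most $ke^{-\nu/k}$ whenever all $N_t\ge k$. We use the same term for the subtree below a given history, with the sample sizes of that subtree. At a leaf it means that the statement is true. Finitely many statements that hold e.s. also hold jointly e.s.

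A family $\hat K$ of uniformly bounded random bodies, indexed by the sample sizes, is *regular with limit $K$* if:

**(R1)** For every $\varepsilon>0$, $\mathbb H(\hat K,K)\le\varepsilon$ e.s.

**(R2)** For all $M$ and $\varepsilon>0$ there is $r>0$ such that $\hat K$ is $(M,\varepsilon,r)$-open e.s.

The point of (R2) is that $r$ does not depend on the sample sizes. Property (R2) passes to a linear image $A\hat K$, by using the matrix $MA$. It also passes to a nonempty section $\hat K\cap\ker B$, by appending the rows of $B$ to $M$. The main step is to show that it survives averaging. The exchange argument in the proof is adapted from Olech's lemma on extreme points of set-valued integrals [10].

**Proposition 4.1.** *Let $\hat K=m^{-1}\sum_{i=1}^m\hat K_i$, where $m$ may depend on the sample sizes and all $\hat K_i$ lie in the ball of radius $R$ about the origin. Suppose that:* (i) (R1) *holds,* (ii) *for all $M$ and $\eta>0$ there is $r>0$ such that, e.s., at most $\eta m$ of the $\hat K_i$ fail to be $(M,\eta,r)$-open. Then $\hat K$ is regular.*

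*Proof.* Fix $\varepsilon>0$ and a matrix $M$ with $d$ rows, scaled so that $\|M\|\le1$. We first work near a fixed point $w\in MK$. The set

$$W:=\{z:w\pm\tau z\in MK\text{ for some }\tau>0\}$$

is a linear subspace. Choose $\rho>0$ such that $w+z\in MK$ for all $z\in W$ with $\|z\|\le2\rho$. Let $\Pi$ be the orthogonal projection onto $W^\perp$, and put $\Lambda:=\Pi M$ and $e:=\Pi w$.

The point $e$ is extreme in $\Lambda K$. Indeed, suppose that $w_1,w_2\in MK$ have a midpoint $\bar w$ with $\Pi\bar w=e$. Then $w':=w-\tau(\bar w-w)\in MK$ for some $\tau>0$. The two points $(w'+\tau w_i)/(1+\tau)$ lie in $MK$ and are symmetric about $w$. Hence $w_1-w_2\in W$, and $\Pi w_1=\Pi w_2$.

*Step 1.* We show that for every $\zeta>0$ there is $s\in(0,\zeta]$ such that the following holds e.s.

$(*)$ If $a,b\in\hat K$ and $\Lambda a,\Lambda b$ are within $s$ of $e$, then some $b'\in\hat K$ satisfies $\Lambda b'=\Lambda a$ and $\|b'-b\|\le\zeta$.

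Put $\eta:=\zeta/(1+4R)$, and take $r$ from (ii) for $\Lambda$ and $\eta$. Since $e$ is extreme and $\Lambda K$ is compact, there is $s\in(0,\zeta]$ such that

$$\operatorname{dist}(e+z,\Lambda K)\le2s\ \text{ and }\ \operatorname{dist}(e-z,\Lambda K)\le2s\quad\Longrightarrow\quad\|z\|\le\frac{\eta r}{2d}.$$

Assume that $\mathbb H(\hat K,K)\le s$ and that the event in (ii) occurs. Write $a,b$ as averages of points $a_i,b_i\in\hat K_i$. For a set $I$ of indices put $z_I:=m^{-1}\sum_{i\in I}\Lambda(a_i-b_i)$. Both $\Lambda b+z_I$ and $\Lambda a-z_I$ belong to $\Lambda\hat K$, so $\|z_I\|\le\eta r/(2d)$. Apply this to the $2d$ index sets on which a given coordinate of $\Lambda(a_i-b_i)$ has a given sign. We obtain

$$m^{-1}\sum_{i=1}^m\|\Lambda(a_i-b_i)\|\le\eta r.$$

Thus, for all but $2\eta m$ indices, $\|\Lambda(a_i-b_i)\|\le r$ and $\hat K_i$ is $(\Lambda,\eta,r)$-open. For those indices choose $b_i'\in\hat K_i$ within $\eta$ of $b_i$, with $\Lambda b_i'=\Lambda a_i$. For the others put $b_i':=a_i$. The average $b'$ satisfies $\Lambda b'=\Lambda a$ and $\|b'-b\|\le\eta+4R\eta=\zeta$.

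*Step 2.* Choose $\zeta$ with $3\zeta\le\rho$ and $\zeta+6R\zeta/\rho\le\varepsilon$, and take $s$ from Step 1. Assume $(*)$ and $\mathbb H(\hat K,K)\le s$. Let $a,b\in\hat K$ have $Ma,Mb$ within $s$ of $w$, and consider the body

$$U:=\{M(c-a):c\in\hat K,\ \Lambda c=\Lambda a\}\subset W.$$

If $z\in W$ and $\|z\|\le2\rho$, then some $c\in\hat K$ has $\|Mc-w-z\|\le s$. Applying $(*)$ to $a,c$ gives $\operatorname{dist}(z,U)\le3\zeta\le\rho$. The support function of $U$ is therefore at least $\rho$ on unit vectors of $W$. Hence $U$ contains the ball of radius $\rho$ in $W$.

Now apply $(*)$ to $a,b$. The resulting $b'$ has $z:=M(b'-a)\in W$ and $\|z\|\le3\zeta$. If $z=0$, put $b'':=b'$. Otherwise choose $c\in\hat K$ with $M(c-a)=-\rho z/\|z\|$, and put

$$b'':=\frac{\rho b'+\|z\|c}{\rho+\|z\|}.$$

In both cases $b''\in\hat K$, $Mb''=Ma$ and $\|b''-b\|\le\zeta+6R\zeta/\rho\le\varepsilon$.

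*Step 3.* Write $s(w)$ for the radius in Step 2. Cover $MK$ by finitely many balls with centers $w_j$ and radii $s(w_j)/3$, and let $r_0$ be the smallest of these radii. If $\mathbb H(\hat K,K)\le r_0$ and $a,b\in\hat K$ satisfy $\|M(a-b)\|\le r_0$, then $Ma,Mb$ are within $s(w_j)$ of some $w_j$. By Step 2, $\hat K$ is $(M,\varepsilon,r_0)$-open e.s. $\square$

We next express minimization over a polytope $D$ as an operation on bodies. For bodies $P,K$ in balls of radius $R$ about the origin, put $\Gamma:=2R\max_{y\in D}\|y\|_1$ and

$$Z:=\big\{(z,\beta):\|z\|_\infty\le2R,\ -\Gamma\le\beta\le\min_{y\in D}z\cdot y\big\},$$

$$\Phi(P,K):=\big\{(u,\alpha+\alpha'+\beta):(u,w,\alpha)\in P,\ (w',\alpha')\in K,\ (w+w',\beta)\in Z\big\}.$$

The set $Z$ is a polytope, and $\Phi(P,K)$ is a body, bounded in terms of $R$ and $D$. The minimax theorem gives

$$\varphi_{\Phi(P,K)}(x)=\min_{y\in D}\{\varphi_P(x,y)+\varphi_K(y)\}.\tag{4.1}$$

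The interval of admissible $\beta$ is nonempty and has endpoints that are Lipschitz in $z$. Hence $\Phi$ is Lipschitz for the Hausdorff distance.

Moreover, *if $P$ is a P-set and $\hat K$ is regular with limit $K$, then $\Phi(P,\hat K)$ is regular with limit $\Phi(P,K)$.* Indeed, $P\times\hat K\times Z$ is the average of three linear images of its factors, so it is regular by Proposition 4.1. The body $\Phi(P,\hat K)$ is a linear image of a section of this product by a fixed subspace.

Define $K_T:=\{0\}$ and, going backwards with $D=D_t$,

$$J_t:=\Phi(P_t(\xi_t),K_t),\qquad K_{t-1}:=\mathbb E[J_t\mid\xi_{[t-1]}].$$

As in [1], the expectation of a body is obtained by taking the expectation of its support function. Define $\hat J_t$ and $\hat K_{t-1}$ in the same way, with averages over children. By (4.1), $\varphi_{K_t}=\mathcal Q_{t+1}$ and $\varphi_{\hat K_t}=\hat{\mathcal Q}_{t+1}$.

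**Proposition 4.2.** *Suppose that* (B3)–(B4) *hold. Then, under either scheme and for every history $\xi_{[t]}$, the family $\hat K_t$ is regular with limit $K_t$.*

*Proof.* This is clear for $t=T$. Assume it for $t+1$, and fix a node of stage $t$. For each value $\xi$ of a child's data, $\hat J_{t+1}$ is regular with limit $J_{t+1}$.

Fix $M$ and $\eta>0$. Call a child *$k$-good* if $\mathbb H(\hat J_{t+1},J_{t+1})\le\eta$ and $\hat J_{t+1}$ is $(M,\eta,1/k)$-open. Let $\nu'$ be the value of $\nu$ for the child's subtree. Let $G_k$ be the set of $\xi$ for which the child fails to be $k$-good with conditional probability at most $ke^{-\nu'/k}$ whenever all later sample sizes are at least $k$. If the child is a leaf, replace this bound by zero. The sets $G_k$ are measurable and increase to the whole space. Choose $k$ such that $G_k$ has conditional probability at least $1-\eta/3$.

We claim that, e.s., at most $\eta N_t$ children fail to be $k$-good. Under independent sampling, children fail independently, each with probability at most $2\eta/3$ once the later sample sizes exceed a constant. By Hoeffding's inequality [6], the claim fails with probability at most $e^{-2\eta^2N_t/9}$.

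Under common sampling, the same expression bounds the probability that more than $2\eta N_t/3$ children have data outside $G_k$. By Markov's inequality, the probability that more than $\eta N_t/3$ children have data in $G_k$ and fail is at most $3k\eta^{-1}e^{-\nu'/k}$. The claim follows in this case too.

The claim gives hypothesis (ii) of Proposition 4.1. It also shows that $\hat K_t$ is e.s. within $\eta(1+2R)$ of the average of the children's true bodies $J_{t+1}$, where $R$ bounds all the bodies. Hoeffding's inequality, applied to support functions on a finite net of the unit sphere, shows that this average is e.s. within $\eta$ of $K_t$. Thus (R1) holds, and Proposition 4.1 applies. $\square$

**Proposition 4.3.** *Suppose that* (B3)–(B4) *hold, and use either scheme. If $\ell$ is affine and $\ell\le f-v^*$ on $X$, then e.s. $\ell\le0$ on $\hat S$. In particular, if the problem is sharp, there is a constant $k$ such that*

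$$\mathbb P(\hat S\not\subset S)\le ke^{-\nu/k}\quad\text{whenever }N_1,\dots,N_{T-1}\ge k.\tag{4.2}$$

*Proof.* Write $\ell(x)=g\cdot x+g_0$. Increasing $g_0$ if necessary, assume that $\min_X(f-\ell)=v^*$. Apply $\Phi$ with $D=X$ and the segment

$$P:=\{(\theta,\ c_1-\theta g,\ -\theta g_0):0\le\theta\le1\}.$$

By Proposition 4.2, the planar bodies $\hat G:=\Phi(P,\hat K_1)$ form a regular family. By the minimax theorem, the highest point of $\hat G$ above $\theta\in[0,1]$ has second coordinate

$$\hat\psi(\theta):=\min_X(\hat f-\theta\ell).$$

Let $M$ extract the second coordinate, and choose $r$ such that $\hat G$ is $(M,1/2,r)$-open e.s. By (R1) for $\hat K_1$, we have e.s.

$$|\hat\psi(1)-\hat v|\le2\sup_X|\hat f-f|\le r.$$

Openness, applied to $a=(0,\hat v)$ and $b=(1,\hat\psi(1))$, gives $(\theta,\hat v)\in\hat G$ for some $\theta\ge1/2$. Thus $\hat f-\theta\ell\ge\hat v$ on $X$, and so $\ell\le0$ on $\hat S$.

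If the problem is sharp, describe $S$ by finitely many affine inequalities $\ell_j\le0$ with gradients of norm $\gamma$. Then $\ell_j\le\gamma\operatorname{dist}(\cdot,S)\le f-v^*$ on $X$, and (4.2) follows. $\square$

In particular, (4.2) holds for every linear problem with finitely many scenarios that satisfies (B2). For these problems it answers the question of [14], with inclusion in place of $(\mathcal E)$. Under independent sampling, $N_2,\dots,N_{T-1}$ may stay fixed while $N_1$ grows, so the bias need not tend to zero. Proposition 3.1 shows that the threshold $k$ can exceed $2^{2^{T+1}-17}$.

In two stages, convexity and sharpness suffice for finite convergence to a unique solution. In three stages they do not. Take $x\in[0,1]$, a second-stage decision $y\in[-1,1]$, and total cost

$$x+2(y^2-x)_++\xi_3y,$$

where $\xi_3$ is a fair sign. Then $f(x)=x$. A second-stage node with sample mean $c$ has value $-c^2/8-2x$ for $0\le x\le c^2/16$. If $N_2$ is odd, then $c\ne0$ at every node. Hence $\hat f$ has right derivative $-1$ at zero, and $0\notin\hat S$ for every sample.

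The next result shows that every body excluded by (B4) leads to a counterexample. We write $\sigma_P$ for the support function of $P$.

**Proposition 4.4.** *Let $P$ be a body that is not a P-set. There is a sharp three-stage problem with finitely many scenarios and $S=\{0\}$, satisfying* (B3), *whose only nonlinear cost term is $\sigma_P$ composed with a linear map, such that under common sampling, for any $N_1$,*

$$\lim_{N_2\to\infty}N_2^{-1}\log\mathbb P(0\notin\hat S)=0.$$

*Proof.* There are $M$, $\varepsilon>0$ and $a_j,b_j\in P$ with $M(a_j-b_j)\to0$, such that no point of $P\cap(a_j+\ker M)$ is within $\varepsilon$ of $b_j$. Passing to a subsequence, let $a_j\to a$ and $b_j\to b$. Then $0\ne b-a\in\ker M$. For some $\theta_0\in(0,1)$ close to one, $a_j+\theta_0(b-a)$ is within $\varepsilon$ of $b_j$ for all large $j$, and so lies outside $P$.

Choose affine coordinates $(u,w)\in\mathbb R\times\mathbb R^d$ on the affine hull of $P$, with $a=(0,0)$ and $b=(1,0)$. This changes $\sigma_P$ only by a linear substitution and an added linear term. We have $d\ge1$, because segments are P-sets. The projection $Y$ of $P$ on $\mathbb R^d$ has nonempty interior, and

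$$\tau(w):=\max\{u:(u,w)\in P\}$$

is concave and upper semicontinuous on $Y$.

Fix $\theta\in(\theta_0,1)$. Writing $a_j=(u_j,w_j)$, we have $\tau(w_j)<u_j+\theta_0<\theta$ for large $j$. By upper semicontinuity, the open set $U:=\{w\in\operatorname{int}Y:\tau(w)<\theta\}$ has the origin in its closure.

Let $x\in[0,1]$, let the second-stage decision be $y\in[-1,1]^d$, and let $\xi_3$ be uniform on $\{-1,1\}^d$. Take the total cost

$$-\theta x+\sigma_P(x,y)-\xi_3\cdot y.$$

Since $(1,0)\in P$, we have $f(x)\ge(1-\theta)x$, while $f(0)=0$. The problem is thus sharp, with $S=\{0\}$.

Suppose that the sample mean $\bar w$ of $\xi_3$ lies in $U$. Then $\hat f(0)=0$, because $\bar w\in Y$. Let $-\bar y$ be a supergradient of $\tau$ at $\bar w$, so that $\sigma_P(1,\bar y)=\tau(\bar w)+\bar w\cdot\bar y$. For small $x>0$, the feasible choice $y=x\bar y$ gives

$$\hat f(x)\le x\big(\tau(\bar w)-\theta\big)<0.$$

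Hence $0\notin\hat S$. Cramér's theorem [3] gives $\liminf N_2^{-1}\log\mathbb P(\bar w\in U)\ge-\inf_UI$, where $I$ is the rate function of $\xi_3$. This infimum is zero, since $I$ is continuous at the origin and vanishes there. $\square$

## 5 Conclusions

Of the two-stage results on finite convergence, the exponential rate extends to any number of stages. It holds for sharp linear problems satisfying (B1)–(B2), with arbitrary distributions, and more generally for sharp problems satisfying (B3)–(B4). Under common sampling, no further body can be admitted in (B4). The face property fails already with three stages and two scenarios.

The sample size guarantee does not extend. Even when the first-stage objective is perfectly conditioned, any sampling method may need doubly exponentially many draws in $T$ to find the exact solution, and this order suffices in the class of Proposition 3.2. We have not determined the best base of the inner exponential. The constants in Proposition 4.3 come from compactness arguments and are not explicit.
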